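# Optimal Rates for Heteroskedastic Binary Response Models with Repeated Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ individuals makes a fixed number $T\ge2$ of binary choices. The errors are i.i.d. up to an individual scale, which is bounded away from zero and infinity but may depend on the regressors in any way. The regressors are bounded, and the $T$ indices have a bounded joint density that is bounded away from zero near the origin. We show that the optimal rate for the regression coefficients is exactly $n^{-q/(2q+1)}$ with $q=(2^T-1)/T$. This holds for the logit model. It also holds when the error distribution is unknown but smooth, has median zero and satisfies a generic determinant condition. If the choice probabilities and the index density have smoothness $p$, then $q$ becomes $\max\{p,(2^T-1)/T\}$. In the probit model these rates are attainable for every $T$ and optimal for $T=2$.

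**JEL Classification:** C13, C14, C23, C25

**Key Words:** binary response, heteroskedasticity, scale heterogeneity, incidental parameters, optimal rates.

## 1 The Model and Its Optimal Rates

With one choice per individual, writing the error as an unknown scale times a normal or logistic variable adds essentially nothing to a conditional median restriction (Khan(2013)). The parametric rate is then impossible (Chamberlain(1986), Chen and Khan(2003)). The maximum score estimator of Manski(1985) converges at rate $n^{-1/3}$ (Kim and Pollard(1990)). Smoothness of order $p$ improves this to $n^{-p/(2p+1)}$ (Horowitz(1992,1993)), and Khan(2011) finds that the same rate bounds what can be achieved in a globally smooth heteroskedastic probit model.

These results suggest that multiplicative heteroskedasticity is as hard as arbitrary heteroskedasticity. We show that this ceases to be true once two choices share a scale, and we find the exact rate for every number of choices. A shared scale is a common specification for choice experiments, where it is usually given a parametric distribution (Fiebig et al.(2010)). Here it is a fixed effect.

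Fix $T\ge2$ and $k\ge2$, and put

$$m=2^T-1,\qquad p_T=\frac mT,\qquad r_n(q)=n^{-q/(2q+1)}.$$

Write $x_{it}=(w_{it}',v_{it})'\in\mathbb R^k$ and normalize $\beta_0=(\theta_0',1)'$. Let $W_i$ be the matrix with rows $w_{it}'$, and let $x_i,v_i,y_i$ collect the $T$ choices. Put $z_i(\theta)=v_i+W_i\theta$ and $z_i=z_i(\theta_0)$. For a distribution function $F$ with $F(0)=1/2$, define

$$G=2F-1,\qquad g_j=G^{(j)}(0)/j!,\qquad \Delta_{N,e}(g)=\det\,(g_{j+l+e})_{0\le j,l<N}.$$

The model is defined by the following conditions, in which $B$ is a known constant.

**R1** The vectors $(y_i,x_i,\sigma_i)$ are i.i.d., $\sigma_i$ is unobserved, and
$$y_{it}=I[x_{it}'\beta_0-\sigma_i\epsilon_{it}\ge0],\qquad t=1,\dots,T.$$
The $\epsilon_{it}$ are i.i.d. with distribution function $F$ and are independent of $(x_i,\sigma_i)$. Also $\sigma_i\in[1/B,B]$ and $\theta_0\in\Theta=[-B,B]^{k-1}$.

**R2** The entries of $x_i$ lie in $[-B,B]$, and the smallest eigenvalue of $E[W_i'W_i]$ is at least $1/B$.

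**R3** Given $W_i$, the vector $z_i$ has a density $f(\cdot|W_i)$ that is at most $B$ everywhere and at least $1/B$ on $[-1/B,1/B]^T$.

**R4** $F(0)=1/2$, and on $[-1/B,1/B]$ the function $G$ has $m+1$ continuous derivatives bounded by $B$. Moreover $g_1\ge1/B$, and $|\Delta_{N,e}(g)|\ge1/B$ for $e=0,1$ and $N=2,4,8,\dots,2^{T-1}$.

The distribution of $\sigma_i$ given $x_i$ need not even be continuous in $x_i$. The vector $w_{it}$ may contain a constant and discrete regressors. Lemma A.3 shows that the determinants in R4 are nonzero for the logistic and normal distributions. In particular, they vanish only on a proper algebraic set of coefficient vectors.

One further condition is imposed only where stated. It plays the role of the global smoothness assumption in Khan(2011). The Hölder norm of order $p\ge1$ bounds the derivatives up to order $\lceil p\rceil-1$ and the Hölder constants, with exponent $p-\lceil p\rceil+1$, of the highest ones.

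**R5** The functions $\Pr(y_i=y|x_i=x)$ have versions on $\mathbb R^{Tk}$ with Hölder norm of order $p$ at most $B$. The same holds for $f(\cdot|W_i)$ on $\mathbb R^T$.

We call R1–R4 with unknown $F$ the *distribution free model*. The *logit* and *probit models* are its submodels with $F$ known to be logistic or standard normal. Throughout, $B$ is any sufficiently large constant, given $T$, $k$ and $p$.

A rate $r_n$ is *attainable* if some estimator satisfies $|\hat\theta-\theta_0|=O_p(r_n)$ uniformly over the model. It is a *rate bound* if, for some $c>0$,
$$\liminf_n\ \inf_{\hat\theta}\ \sup\ \Pr(|\hat\theta-\theta_0|\ge cr_n)>0,$$
the supremum being over the model. It is *optimal* if it is both. All proofs are in the appendix.

**Theorem 1.1** *Under R1–R4, the optimal rate in both the distribution free model and the logit model is*
$$r_n(p_T)=n^{-(2^T-1)/(2^{T+1}-2+T)}.$$
*The same is true if $\sigma_i$ is required to be a measurable function of $x_i$.*

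At $T=1$ the formula gives the cube root rate. The exponent then approaches $1/2$ exponentially fast:

| $T$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| exponent | 3/8 | 7/17 | 15/34 | 31/67 | 1023/2056 |

The gain comes from individuals who are nearly indifferent in all of their choices. Put $s_{it}=2y_{it}-1$, and suppose that $T=2$ and $F$ is symmetric. If both indices are at most $h$ in absolute value, then $(z_{i2}s_{i1}-z_{i1}s_{i2})/h$ has conditional mean $O(h^3)$ whatever the scale. There are about $nh^2$ such individuals, and balancing bias and variance gives $n^{-3/8}$. In general, the $2^T$ products of the $s_{it}$ can be combined to leave a mean of order $h^{2^T-1}$. The proof shows that such combinations remain informative about $\theta_0$, that an error in $F$ cannot mask an error in $\theta_0$, and that in the logit model no other part of the data does better. The constants depend on $T$, and we make no claim about moderate sample sizes.

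The next result shows how repetition and smoothness interact.

**Theorem 1.2** *Under R1–R5, the optimal rate in both the distribution free model and the logit model is $r_n(\max\{p,p_T\})$.*

At $T=1$ this expression is the rate in Horowitz(1993) and Khan(2011). With repeated choices, smoothness of order up to $p_T$ has no effect on the rate.

**Theorem 1.3** *Consider the probit model under R1–R4.*

*(i) For every $T\ge2$, the rate $r_n(p_T)$ is attainable. Under R5, so is $r_n(\max\{p,p_T\})$.*

*(ii) For $T=2$, both rates in (i) are optimal.*

*(iii) For every $T\ge2$, without R5, $r_n(4^T)$ is a rate bound. In particular the parametric rate is not attainable.*

We have not determined the exact exponent when $T\ge3$ and $F$ is known to be normal.

The last result shows that independence and smoothness of the errors do not by themselves produce the gain. It matters that individuals differ only in scale.

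**Theorem 1.4** *Keep R2 and R3. In R1 set $\sigma_i=1$, but let the $\epsilon_{it}$ be i.i.d. given $x_i$ with an unknown distribution function $F_{x_i}$ that satisfies R4 for each $x_i$. Then $(n\log^{T-1}n)^{-1/3}$ is a rate bound.*

Our methods draw on work on nonlinear panels. Moment functions that remove a fixed effect exactly are the subject of Bonhomme(2012). For additive effects, Davezies et al.(2023) build them from determinants and obtain identification by a sign argument. Dhaene and Weidner(2023) propose approximate moment functions. Bonhomme et al.(2024) cancel finitely many derivatives with respect to the fixed effect, and Beyhum et al.(2026) obtain biases for average effects that are exponentially small in $T$. Here $T$ is fixed, and the bias is removed by conditioning on a shrinking set of regressors, as in Honoré and Kyriazidou(2000). Our rate bounds quantify the argument of Chamberlain(2010), in which a change in the distribution of the fixed effect offsets a change in the coefficients. To our knowledge, none of this work gives optimal rates with a fixed effect in the scale.

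## A Appendix

We drop the subscript $i$ where possible and write $a=1/\sigma$ and $\delta=\theta-\theta_0$. Scalar functions act on vectors coordinatewise. The positive constants $c,C$ may change from line to line. They, and all order symbols, are uniform over the model. By conditional independence, every multilinear polynomial $\psi$ satisfies

$$E[\psi(s)|x,\sigma]=\psi(G(az)).\tag{A.1}$$

We use one standard maximal inequality. If $\mathcal H$ is a VC-subgraph class of bounded index with envelope $H$, then

$$E\sup_{\varphi\in\mathcal H}\Big|\frac1n\sum_i\varphi(y_i,x_i)-E\varphi\Big|\le C\sqrt{E[H^2]/n}\tag{A.2}$$

(van der Vaart and Wellner(1996), Theorems 2.6.7 and 2.14.1). In each application the subgraphs are defined by a bounded number of polynomial inequalities of bounded degree, so the index is bounded independently of $n$.

### A.1 Proof of Theorem 1.1: Attainability

**The moment functions.** Let $\mathcal J$ be the compact set of vectors $g=(g_1,\dots,g_m)\in[-B,B]^m$ that satisfy the inequalities on $g_1$ and $\Delta_{N,e}$ in R4, with $g_0=0$. Identify $g$ with the polynomial $g(r)=\sum_jg_jr^j$. Denote the true vector by $g^0$.

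For $u\in\mathbb R^T$, let $M(g,u)$ be the square matrix with rows $j=0,\dots,m$ and columns $S\subset\{1,\dots,T\}$ whose $(j,S)$ entry is the coefficient of $r^j$ in $\prod_{t\in S}g(ru_t)$. Let $D(g,u)$ be its determinant, and let $\alpha_S(g,u)$ be the cofactor of its $(m,S)$ entry. Define

$$\psi_{g,u}(s)=\sum_S\alpha_S(g,u)\prod_{t\in S}s_t,\qquad \ell(g,u)=(\alpha_{\{1\}},\dots,\alpha_{\{T\}})'.$$

Cofactor expansion gives

$$\psi_{g,u}(g(ru))=D(g,u)r^m+O(r^{m+1}).\tag{A.3}$$

Row $j$ of $M$ is homogeneous of degree $j$ in $u$. Hence the $\alpha_S$ are polynomials in $(g,u)$ that are homogeneous in $u$ of degree $d=m(m-1)/2$, and $D$ is homogeneous of degree $d+m$.

**Lemma A.1** *For each $g\in\mathcal J$, the polynomial $D(g,\cdot)$ is nonzero and the vectors $\ell(g,u)$, $u\in\mathbb R^T$, span $\mathbb R^T$.*

*Proof.* Make the same construction with $t\le T$ choices, and put $N=2^t$. Call $u\in\mathbb R^t$ nonsingular if the resulting $N\times N$ matrix is nonsingular. In that case there is a unique basis $\phi_0,\dots,\phi_{N-1}$ of the multilinear polynomials in $t$ variables with
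$$\phi_j(g(ru))=r^j+O(r^N).$$
We show by induction on $t$ that there are nonsingular $u$ for which the linear part of $\phi_{N-1}$ is nonzero and makes an arbitrarily small angle with the last coordinate axis. For $t=1$, take $u=1$ and $\phi_1(s)=s/g_1$.

Given such a $u\in\mathbb R^t$ with $t<T$, consider $(1,\eta u)\in\mathbb R^{t+1}$, and call the new first variable $s_0$. The polynomials $\eta^{-j}\phi_j$ and $\eta^{-j}s_0\phi_j$, $j<N$, form a basis in $t+1$ variables. Evaluated at $(g(r),g(r\eta u))$, they converge coefficientwise to $r^j$ and $r^jg(r)$ as $\eta\to0$. In this basis the new matrix therefore converges to the matrix of

$$(U,V)\longmapsto U+Vg\pmod{r^{2N}},\qquad \deg U,\ \deg V<N.$$

This is the linear map of Padé approximation (Baker and Graves-Morris(1996)). Its determinant is $\pm\Delta_{N,1}\ne0$. Thus $(1,\eta u)$ is nonsingular for small $\eta$.

Let $(U,V)$ be the preimage of $r^{2N-1}$, with coefficients $U_j,V_j$. If $U_{N-1}$ were zero, the coefficients of $Vg$ of orders $N-1,\dots,2N-2$ would all vanish. These $N$ equations in $V$ have determinant $\pm\Delta_{N,0}\neq0$. So $V=0$, which is impossible. Hence $U_{N-1}\ne0$.

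The last basis polynomial at $(1,\eta u)$ is
$$\sum_{j<N}\eta^{-j}(U_j^\eta+V_j^\eta s_0)\phi_j,\qquad (U^\eta,V^\eta)\to(U,V).$$
Multiplied by $\eta^{N-1}$, it converges to $(U_{N-1}+V_{N-1}s_0)\phi_{N-1}$. Since $\phi_{N-1}$ has no constant term, the linear part of this limit is $U_{N-1}$ times that of $\phi_{N-1}$. This completes the induction.

For $t=T$, (A.3) gives $\psi_{g,u}=D(g,u)\phi_m$. Permuting the coordinates of $u$ yields vectors $\ell$ whose directions are arbitrarily close to any given axis. ∎

By homogeneity and the compactness of $\mathcal J$, the lemma implies

$$\max_{|u|_\infty\le1}|\ell(g,u)'b|\ge c|b|\qquad\text{for all } g\in\mathcal J,\ b\in\mathbb R^T.\tag{A.4}$$

**The estimator.** Let $\bar\theta$ maximize $n^{-1}\sum_{i,t}s_{it}I[z_{it}(\theta)\ge0]$ over $\Theta$. By R4 and monotonicity, $G(r)$ has the sign of $r$ and $|G(r)|\ge c\min(|r|,1)$. By R2 and R3, the population criterion at $\theta_0$ therefore exceeds its value at $\theta$ by at least
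$$c\sum_tE\big[\min(|w_t'\delta|,1/B)^2\big]\ge c|\delta|^2.$$
With (A.2), this gives $|\bar\theta-\theta_0|=O_p(n^{-1/4})$.

Put $h=n^{-1/(2m+T)}$ and $u_i(\theta)=z_i(\theta)/h$, and define

$$Q_n(\theta,g)=\sup_A\Big|\frac1{nh^T}\sum_i\psi_{g,u_i(\theta)}(s_i)\,I[(u_i(\theta),W_i)\in A]\Big|.$$

Here $A$ ranges over products of intervals contained in $[-1,1]^T\times\mathbb R^{T(k-1)}$. Take finite $n^{-1}$-nets of $\Theta$ and $\mathcal J$. Let $(\hat\theta,\hat g)$ minimize $Q_n$ over the net points with $|\theta-\bar\theta|\le h$. This estimator does not use $F$.

Let $Q$ be $Q_n$ with expectations in place of sample averages.

**Lemma A.2** *For large $n$, all $g\in\mathcal J$ and all $|\delta|\le2h$,*
$$c|\delta|-Ch^m\ \le\ Q(\theta,g)\ \le\ C(|\delta|+|g-g^0|+h^m).$$

*Proof.* Write $u=u(\theta)$, so that $z=hu-W\delta$, and suppose $|u|_\infty\le1$. For fixed $u$, the function $\zeta\mapsto\psi_{g,u}(G(a\zeta))$ has bounded second derivatives near zero, and its gradient at zero is $ag_1^0\ell(g,u)$. Hence
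$$\psi_{g,u}(G(az))=\psi_{g,u}(G(ahu))-ag^0_1\ell(g,u)'W\delta+O(h|\delta|).$$
Let $R_j(u)$ be the coefficient of $r^j$ in $\psi_{g,u}(g^0(ru))$. By (A.3), $R_0=0$, and $R_j(u)=O(|g-g^0|)$ for $j<m$. Taylor's theorem and (A.1) give

$$E[\psi_{g,u}(s)|x]=\sum_{j=0}^{m-1}\mu_j(x)P_j(u,W)+O(h^m+h|\delta|),\tag{A.5}$$

where
$$P_0=-g_1^0\ell(g,u)'W\delta,\qquad P_j=h^jR_j(u)\quad(j\ge1),\qquad \mu_j(x)=E[a^{\max(j,1)}|x].$$
Since $\Pr(|u|_\infty\le1)\le Ch^T$, the upper bound follows.

For the lower bound, assume $\delta\ne0$. All we know about the weights is that $B^{-m}\le\mu_j\le B^m$. However, $P_j$ is homogeneous in $u$ of degree $d+j$. We use these different degrees to find a box on which one term dominates.

Let
$$K=\max\Big\{|\delta|,\ \max_{j\ge1}\max_{|u|_\infty\le1}|P_j|\Big\}.$$
Norms on polynomials of bounded degree are equivalent, so every $P_j$ is $CK$-Lipschitz in $(u,W)$ on the bounded region considered. By R2, the set $\mathcal W=\{W:|W\delta|^2\ge|\delta|^2/(2B)\}$ has probability at least $c$. For each $W^*\in\mathcal W$, (A.4) and the definition of $K$ give a point $u^*\in[-1,1]^T$ with $\max_j|P_j(u^*,W^*)|\ge cK$.

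Put $L=4mB^{2m}$, and consider the numbers $|P_j(\tau u^*,W^*)|$ for $L^{-m^2}\le\tau\le1$. The ratio of two nonzero ones lies in $(1/L,L)$ only when $\log\tau$ belongs to an interval of length at most $2\log L$. These intervals have total length less than $m^2\log L$. So for some $\tau$ and some $j$,
$$|P_j(\tau u^*,W^*)|\ge L\max_{l\ne j}|P_l(\tau u^*,W^*)|.$$
The left side is at least $cK$ by homogeneity. At this point the $j$th term determines the sign of $\sum_l\mu_lP_l$, and the sum has absolute value at least $cK$, for all admissible weights. By the Lipschitz bound the same holds, with a smaller $c$, on
$$A=\{(u,W):|u|_\infty\le1,\ |u-\tau u^*|_\infty\le\eta,\ |W-W^*|_\infty\le\eta\},$$
where $\eta>0$ is a constant that does not depend on $W^*$.

Cover the range of $W$ by finitely many cubes of side $\eta$. One of them meets $\mathcal W$ in a set of probability at least $c$. Choose $W^*$ in that set. By R3, $\Pr((u,W)\in A)\ge ch^T$ for large $n$. Integrating (A.5) over $A$ gives $Q\ge cK-C(h^m+h|\delta|)$, which proves the lower bound. ∎

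Since $h\ge n^{-1/8}$, with probability tending to one the search region lies in $\{|\delta|\le2h\}$ and contains a net point within $1/n$ of $\theta_0$. For $|\delta|\le 2h$, the summands of $Q_n$ have envelope $C\,I[|z|_\infty\le Ch]$, whose second moment is $O(h^T)$. By (A.2),
$$\sup_{|\delta|\le2h,\ g\in\mathcal J}|Q_n-Q|=O_p\big((nh^T)^{-1/2}\big)=O_p(h^m).$$
Comparing $(\hat\theta,\hat g)$ with the net point nearest to $(\theta_0,g^0)$, the upper bound in Lemma A.2 gives $Q(\hat\theta,\hat g)=O_p(h^m)$. The lower bound then gives $|\hat\theta-\theta_0|=O_p(h^m)$. Finally, $h^m=r_n(p_T)$. ∎

### A.2 Proof of Theorem 1.1: The Rate Bound

We first check that the logit and probit models are submodels.

**Lemma A.3** *For the logistic and normal distributions, $\Delta_{N,e}\ne0$ for all even $N$ and $e=0,1$. Hence both satisfy R4 for large $B$.*

*Proof.* In both cases $G$ is odd. Put $b_j=g_{2j+1}$ and $H_{L,e}=\det(b_{j+l+e})_{0\le j,l<L}$. Sorting rows and columns by parity gives
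$$\Delta_{2L,0}=\pm H_{L,0}^2,\qquad \Delta_{2L,1}=H_{L,0}H_{L,1}.$$
Multiplying $(b_j)$ termwise by a nonzero geometric sequence does not affect whether these vanish.

For the logistic distribution,
$$G(r)=\tanh(r/2)=\sum_{l\ge0}\frac{4r}{r^2+(2l+1)^2\pi^2}.$$
So the numbers $(-1)^jb_j$ are the moments of a positive measure with infinite support in $(0,\infty)$, and their Hankel matrices are positive definite.

For the normal distribution we may take $b_j=1/(j!(2j+1))$. Multiply row $j$ by $(j+e+L-1)!$ and divide column $l$ by $(L-1-l)!$. The entries become
$$\binom{j+e+L-1}{L-1-l}\frac1{2(j+l+e)+1}.$$
After multiplication by an odd common denominator, this is an integer matrix congruent modulo 2 to the matrix of binomial coefficients. The latter has consecutive upper arguments, so its determinant is $\pm1$ by Vandermonde's formula. Our determinant is therefore odd, and so nonzero. ∎

**Two distributions.** Let $F$ be logistic or normal. The constants in this construction do not depend on $B$. Let $W$ have independent entries uniform on $[-1,1]$, and denote its first column by $w$. Let $v$ be independent of $W$, with a fixed smooth density that is supported in $[-1,1]^T$ and positive at zero.

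Let $\pi(z,a)$ be the vector of the $2^T$ probabilities
$$\pi_y(z,a)=\prod_tF(az_t)^{y_t}(1-F(az_t))^{1-y_t},$$
and define
$$\bar\pi(z)=\int_1^2\pi(z,a)\,da,\qquad \lambda(z)=\min_{|\alpha|=1}\int_1^2|\alpha'\pi(z,a)|\,da.$$

Under the first distribution, $\theta=(\varepsilon,0,\dots,0)'$ and $a$ is uniform on $[1,2]$, independently of $x$. The choice probabilities are $\bar\pi(v+\varepsilon w)$. Put
$$\rho(x)=\bar\pi(v+\varepsilon w)-\bar\pi(v),$$
so that $|\rho(x)|\le C_0\varepsilon$ on the support. Let
$$E_\varepsilon=\{z\in[-1,1]^T:\lambda(z)\le C_0\varepsilon\},$$
and let $\chi:\mathbb R^T\to[0,1]$ be any Borel function equal to one on $E_\varepsilon$.

The compact convex set $\{\int_1^2\pi(v,a)\nu(a)\,da:|\nu|\le1\}$ has support function $\alpha\mapsto\int_1^2|\alpha'\pi(v,a)|\,da$. It therefore contains the ball of radius $\lambda(v)$. For $v\notin E_\varepsilon$ we can thus choose $|\nu_x|\le1$ with
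$$\int_1^2\pi(v,a)\nu_x(a)\,da=\rho(x).$$
The choice can be made measurably, because this is a closed constraint on the weak-star compact metrizable unit ball of $L^\infty[1,2]$. Summing over $y$ gives $\int\nu_x=0$. Set $\nu_x=0$ for $v\in E_\varepsilon$.

Under the second distribution, $\theta=0$ and $a$ has conditional density $1+(1-\chi(v))\nu_x(a)$ on $[1,2]$. The choice probabilities are

$$\bar\pi(v+\varepsilon w)-\chi(v)\rho(x).\tag{A.6}$$

Both distributions satisfy R1–R4 for small $\varepsilon$. The entries of $\bar\pi(v+\varepsilon w)$ are bounded away from zero on the support, so the chi-square divergence for one individual is at most

$$C\varepsilon^2\operatorname{vol}\{z\in[-1,1]^T:\chi(z)>0\}.\tag{A.7}$$

Suppose this volume is $O(\varepsilon^{1/q})$, and take $\varepsilon=c\,r_n(q)$ with $c$ small. Then the total variation distance between the two sample distributions is at most $1/2$. Under one of them, any estimator errs by at least $\varepsilon/2$ with probability at least $1/4$. So $r_n(q)$ is a rate bound.

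It remains to bound the volume of $E_\varepsilon$. Define
$$\Pi(z)=\prod_{\emptyset\ne S\subset\{1,\dots,T\}}|z_S|,\qquad z_S=\sum_{t\in S}z_t.$$

**Lemma A.4** *For the logistic distribution and $z\in[-1,1]^T$, we have $\lambda(z)\ge c\min\Pi(\pm z_1,\dots,\pm z_T)$, the minimum being over all signs.*

*Proof.* Let $|\alpha|=1$. Up to a factor bounded above and below, $\alpha'\pi(z,a)$ equals $\xi(a)=\sum_y\alpha_ye^{ay'z}$. Choose $y$ with $|\alpha_y|\ge2^{-T/2}$. Then
$$\prod_{\tilde y\ne y}\Big(\frac d{da}-\tilde y'z\Big)\,\xi(a)=\alpha_ye^{ay'z}\prod_{\tilde y\ne y}(y-\tilde y)'z.$$
Integrate against a fixed smooth probability density with compact support in $(1,2)$, and integrate by parts on the left. This gives
$$\prod_{\tilde y\ne y}|(y-\tilde y)'z|\le C\int_1^2|\xi(a)|\,da.$$
The left side is $\Pi$ evaluated at the vector with entries $(2y_t-1)z_t$. ∎

The exponent in the next lemma is an instance of the formula for the log canonical threshold of a hyperplane arrangement (Mustață(2006)). We give a direct proof, which also excludes a logarithmic factor.

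**Lemma A.5** $\operatorname{vol}\{z\in\mathbb R^T:\Pi(z)\le\varepsilon\}\le C\varepsilon^{T/m}$.

*Proof.* Given $z$, choose $S_1,\dots,S_T$ in turn, with $S_j$ minimizing $|z_S|$ among the sets whose indicator vectors lie outside the span of those already chosen. Put $\zeta_j=|z_{S_j}|$, so that $\zeta_1\le\dots\le\zeta_T$.

A subspace of dimension $j-1$ projects injectively onto some $j-1$ coordinates. It thus contains at most $2^{j-1}-1$ nonzero indicator vectors. So at most that many of the $|z_S|$ are smaller than $\zeta_j$. Ordering the factors of $\Pi$ by size gives
$$\Pi(z)\ge\prod_{j=1}^T\zeta_j^{2^{j-1}}.$$

There are finitely many possible sequences $(S_j)$, and each defines an invertible linear change of variables. It therefore suffices to bound the volume of
$$\Big\{0<\zeta_1\le\dots\le\zeta_T:\ \prod_j\zeta_j^{2^{j-1}}\le\varepsilon\Big\}.$$
Substitute $\zeta_j=\tau_j\tau_{j+1}\cdots\tau_T$, where $\tau_j\le1$ for $j<T$. The Jacobian is $\prod_j\tau_j^{j-1}$, and the constraint is $\prod_j\tau_j^{2^j-1}\le\varepsilon$. Integrating over $\tau_T$ first, the volume is
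$$\frac{\varepsilon^{T/m}}T\prod_{j<T}\int_0^1\tau^{\,j-1-(2^j-1)T/m}\,d\tau.$$
Each integral is finite because $(2^j-1)/j$ is strictly increasing in $j$. ∎

Take $\chi$ to be the indicator of $E_\varepsilon$. Lemmas A.4 and A.5 and (A.7) show that $r_n(p_T)$ is a rate bound in the logit model, and hence in the distribution free model.

Finally, suppose $\sigma$ must be a function of $x$. For either distribution above, let $J(x,\cdot)$ be the conditional quantile function of $\sigma$ given $x$. Partition the support of $x$ into finitely many cells of probability at most $n^{-3}$. Draw an independent uniform variable $U_l$ for each cell $l$, and set $\sigma_0(x)=J(x,U_l)$ on that cell. Every realization is admissible and has the same $\theta$. Averaged over the $U_l$, the conditional distribution of the choices is unchanged whenever the $x_i$ lie in distinct cells. This event has probability at least $1-1/n$. The two mixtures are thus within $1/2+2/n$ in total variation, and the rate bound persists. ∎

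### A.3 Proof of Theorem 1.2

**The rate bound.** Use the construction of Section A.2 with $b=\varepsilon^{1/p}$. Let $\chi$ be the indicator of the $b$-neighborhood of $E_\varepsilon$, convolved with a fixed smooth density on the unit ball rescaled to radius $b$. Then $\chi=1$ on $E_\varepsilon$, and $\chi=0$ outside its $2b$-neighborhood. The Hölder norm of order $p$ of $\chi$ is at most $Cb^{-p}=C/\varepsilon$.

Multiply $\rho$ by a fixed smooth cutoff in $w$ that equals one on the support. It and each of its derivatives are then $O(\varepsilon)$ everywhere. So (A.6) has Hölder norm bounded by a constant that depends only on $T,k,p$, and both distributions satisfy R5.

Now let $z$ be within $2b$ of a point $z^*\in E_\varepsilon$. By Lemma A.4, one of finitely many products of $m$ linear forms is at most $C\varepsilon$ in absolute value at $z^*$. Either one of these forms is $O(b)$ at $z$, or each is at most twice as large at $z$ as at $z^*$. In the second case the product at $z$ is $O(\varepsilon)$. By Lemma A.5, the volume in (A.7) is
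$$O(b+\varepsilon^{T/m})=O\big(\varepsilon^{1/\max\{p,p_T\}}\big).$$

**Attainability.** For $p\le p_T$, use Theorem 1.1. For $p>p_T$, we use the estimating equation of Horowitz(1992) and include the short proof of uniformity.

Put $b=n^{-1/(2p+1)}$. Since $p>3/2$, we have $|\bar\theta-\theta_0|=o_p(b)$. Let $\kappa$ be a polynomial on $[-1,1]$ and zero elsewhere, with integral one and vanishing moments of orders $1,\dots,\lceil p\rceil-1$. Over net points within $b$ of $\bar\theta$, minimize the norm of
$$\Gamma_n(\theta)=\frac1{nb}\sum_{i,t}s_{it}w_{it}\,\kappa(z_{it}(\theta)/b).$$

Let $H_t(r,W)$ be the integral of $E[s_t|x]f(z|W)$ over the coordinates of $z$ other than $z_t$, evaluated at $z_t=r$. By R2 and R5 it has bounded Hölder norm of order $p$ in $r$. By R3 and R4, $rH_t(r,W)\ge cr^2$ near zero, and so $H_t(0,W)=0$. The moment conditions on $\kappa$ give
$$E\Gamma_n(\theta)=\sum_tE[w_tH_t(-w_t'\delta,W)]+O(b^p).$$
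For $|\delta|\le2b$, the sum has norm at most $C|\delta|$. Its inner product with $-\delta$ is at least $c|\delta|^2$ by R2, so its norm is at least $c|\delta|$. By (A.2),
$$\sup_{|\delta|\le2b}|\Gamma_n-E\Gamma_n|=O_p((nb)^{-1/2})=O_p(b^p).$$
Comparison with the net point nearest to $\theta_0$ shows that the error of the minimizer is $O_p(b^p)=O_p(r_n(p))$. ∎

### A.4 Proof of Theorem 1.3

Part (i) follows from Lemma A.3 and Theorems 1.1 and 1.2.

For the other parts we bound $\lambda(z)$ from below on $[-1,1]^T$. After a fixed invertible change of basis, it suffices to bound from below the norm $\|\xi\|=\int_1^2|\xi(a)|\,da$ of
$$\xi(a)=\sum_S\alpha_S\prod_{t\in S}G(az_t),\qquad |\alpha|=1.$$

(ii) Write $G(r)=r\gamma(r^2)$, where $\gamma$ is entire and $\gamma(0)\gamma'(0)\ne0$. Consider the four functions
$$1,\qquad a\gamma(a^2z_1^2),\qquad a^2\gamma(a^2z_1^2)\gamma(a^2z_2^2),\qquad a\,\frac{\gamma(a^2z_2^2)-\gamma(a^2z_1^2)}{z_2^2-z_1^2}.$$
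They extend continuously to all $z$ and are entire in $a$. At $a=0$ they vanish to orders exactly $0,1,2,3$. So they are linearly independent on $[1,2]$ for every $z$, and uniformly so by compactness.

In this basis, the coefficients of $\xi$ include $\alpha_\emptyset$, $\alpha_{\{1,2\}}z_1z_2$ and $\alpha_{\{2\}}z_2(z_2^2-z_1^2)$. Exchanging the two choices controls $\alpha_{\{1\}}$ in the same way. Since $|z_1+z_2|\le2$, we obtain
$$\lambda(z)\ge c\min\big\{|z_1z_2(z_1+z_2)|,\ |z_1(z_1^2-z_2^2)|,\ |z_2(z_1^2-z_2^2)|\big\}.$$
Each of these three products is a constant multiple of $\Pi$ after an invertible linear change of variables. Sections A.2 and A.3 now apply with this inequality in place of Lemma A.4.

(iii) The functions $\xi$ are entire and are bounded on each complex disc, uniformly in $\alpha$ and $z$. Expansion in Legendre polynomials gives a constant $C_1\ge2$ such that $\sup_{|a|\le2}|P(a)|\le C_1^J\|P\|$ for all $J\ge1$ and all polynomials $P$ of degree less than $J$. By Cauchy's estimate on the disc of radius $2C_1^2$, the Taylor polynomial of $\xi$ of degree $J-1$ differs from $\xi$ by at most $CC_1^{-2J}$ on $|a|\le2$. Therefore
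$$\sup_{|a|\le2}|\xi(a)|\le C_1^J\|\xi\|+CC_1^{-J}.$$
Optimizing over $J$ bounds the left side by $C\|\xi\|^{1/2}$.

The Taylor coefficients of $\xi$ of orders $0,\dots,m$ form the vector $M(g^0,z)\alpha$. Its norm is at least $c|D(g^0,z)|$, because the adjugate of $M$ is bounded. Cauchy's estimate now gives
$$\lambda(z)\ge cD(g^0,z)^2.$$

By Lemma A.1, $D(g^0,\cdot)$ is a nonzero polynomial of degree $e=m(m+1)/2<4^T/2$. After a rotation it is a constant multiple of a polynomial that is monic of degree $e$ in the first coordinate. If $|D|\le\eta$, that coordinate is within $C\eta^{1/e}$ of one of the $e$ roots. Fubini's theorem gives
$$\operatorname{vol}(E_\varepsilon)\le C\varepsilon^{1/(2e)}\le C\varepsilon^{1/4^T}.$$
The claim follows from (A.7), with $\chi$ the indicator of $E_\varepsilon$. ∎

### A.5 Proof of Theorem 1.4

Use the regressors of Section A.2, and let $F$ be logistic. Take $B$ large enough that $F$ satisfies R4 with $B/2$ in place of $B$. Under the first distribution, $\theta=(\varepsilon,0,\dots,0)'$ and $F_x=F$.

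Put
$$\Omega_t(v)=|v_t|\prod_{l\ne t}|v_t-v_l|.$$
When all $\Omega_t(v)$ are positive, let $L_x$ be the polynomial of degree at most $T$ with
$$L_x(0)=0,\qquad L_x(v_t)=F(v_t+\varepsilon W_{t1})-F(v_t),\quad t=1,\dots,T.$$
By Lagrange's formula its coefficients are at most $C\varepsilon/\min_t\Omega_t(v)$ in absolute value. Fix a smooth compactly supported function $\omega$ equal to one on $[-1,1]$. If $C_2$ is a large enough constant and $\min_t\Omega_t(v)\ge C_2\varepsilon$, then $F+\omega L_x$ is a distribution function satisfying R4.

Under the second distribution, let $\theta=0$. Let $F_x=F+\omega L_x$ when $\min_t\Omega_t(v)\ge C_2\varepsilon$, and $F_x=F$ otherwise. The two distributions have the same choice probabilities in the first case. In the second case their choice probabilities differ by $O(\varepsilon)$.

Each $\Omega_t$ is the absolute value of a product of $T$ linearly independent forms. So the second case has probability $O(\varepsilon\log^{T-1}(1/\varepsilon))$, and the chi-square divergence is $O(\varepsilon^3\log^{T-1}(1/\varepsilon))$. Taking $\varepsilon=c(n\log^{T-1}n)^{-1/3}$ with $c$ small and arguing as after (A.7) completes the proof. ∎
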